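\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{}
\newenvironment{assump}[1]{\renewcommand\theassumption{#1}\assumption}{\endassumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Iop}{\mathsf{I}}
\newcommand{\Top}{\mathsf{T}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\begin{center}
{\Large\bf An exponential separation between three networks and one
in backward differential deep learning for BSDEs with noisy gradients}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
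\end{center}

\section*{Abstract}
The backward differential deep learning scheme of Kapllani and Teng approximates the processes
$(Y,Z,\Gamma)$ of a backward stochastic differential equation (BSDE) by three separate networks,
trained on values and on derivatives. Its error analysis assumes exact minimization of the loss.
We show that training can require exponentially many samples in the dimension $d$. We consider
stochastic gradient methods with fresh mini-batches, in which each sample gradient is clipped at
a level $\Lambda$ and Gaussian noise of standard deviation at least $\Lambda\sqrt{8/d}$ is added
to each coordinate of the batch \emph{sum}. The initialization and the update rule must be
symmetric under sign changes of the input weights, as they are for Adam with a standard
initialization. For a Brownian forward process, the payoffs $\pm\cos(x_1+\dots+x_d)$, an explicit
driver, which may be zero, and at least $d$ time steps, the scheme needs $e^{d/8}/88$ samples to
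beat the zero function with probability $3/4$ on both payoffs. This holds for all widths, depths,
batch sizes and loss weights. In the same training model, and on the same problems, one sine
network differentiated to give $Z$ and $\Gamma$ and trained layer by layer reaches total error
$\varepsilon$ with probability $1-\varepsilon$ at a cost polynomial in $d/\varepsilon$. Neither
result uses a complexity-theoretic hypothesis. Noise-free training is not covered by the lower bound.

\medskip
\noindent{\bf\slshape Keywords}\quad{\slshape backward stochastic differential equations,
differential deep learning, stochastic gradient descent, lower bounds, curse of dimensionality,
automatic differentiation}

\section{Introduction}
\label{sec1}
We study the cost of training deep learning schemes for the decoupled forward-backward system
\begin{equation}
\left\{
\begin{aligned}
X_t&=x_0+\int_0^t a(s,X_s)\,ds+\int_0^t b(s,X_s)\,dW_s,\\
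Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\cdot dW_s,
\end{aligned}
\right.\qquad t\in[0,T],
\label{eq:bsde}
\end{equation}
driven by a Brownian motion $W$ in $\R^d$. For smooth data, $Y_t=u(t,X_t)$, where $u$ solves a
semilinear parabolic equation. The process $Z$ is determined by the gradient of $u$, and its
spatial derivative $\Gamma$ involves the Hessian. In finance the three processes describe a price,
a hedge and the sensitivity of the hedge.

Neural network methods for \eqref{eq:bsde} in high dimension go back to E, Han and
Jentzen~\cite{EHJ}. Hur\'e, Pham and Warin~\cite{HPW} proposed deep backward dynamic programming
(DBDP), which solves one regression problem per time step. Negyesi, Andersson and
Oosterlee~\cite{NAO} added the equation for the Malliavin derivative of the solution, in order to
improve $Z$ and to obtain $\Gamma$. Kapllani and Teng~\cite{KT} combined both equations in one
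weighted loss, which gives the differential learning backward dynamic programming (DLBDP) scheme.
Their Theorem~5.1 bounds the total error by a discretization term and the approximation errors of
the networks, provided that every expected loss is minimized exactly. We ask whether this proviso
can be replaced by a polynomial amount of training.

The answer depends on a design choice made in~\cite{KT}. In Sobolev training~\cite{Cz} and in the
differential machine learning of Huge and Savine~\cite{HS}, derivative labels are fitted by the
derivative of the network that fits the values. The DLBDP scheme fits them by a separate network
and uses a third one for $\Gamma$; compare equations (5) and (6) of~\cite{KT}. This avoids
automatic differentiation (AD) in the space variable and makes an iteration cheaper. We show that
it can make the total cost exponentially larger.

Our examples have $X=W$, $T=1$, $d\ge4$, the two payoffs $g_\pm(x)=\pm\cos(x_1+\dots+x_d)$, and a
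bounded driver, which may be zero. Training uses fresh mini-batches of size $B$. Each sample
gradient is clipped at a level $\Lambda$, and each coordinate of the batch mean receives Gaussian
noise of standard deviation at least $\sqrt{8/d}\,\Lambda/B$. For comparison, a single sample can
move the batch mean by $\Lambda/B$. The optimizer may use all past gradients and unlimited
computation, but it must have no preference among the signs of the input weights. Within this
model we prove the following.
\begin{itemize}
\item[(i)] \emph{Three networks} (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). With
$N\ge d$ time steps, the DLBDP scheme needs at least $e^{d/8}/88$ samples to bring its total squared
error below $d/6$ with probability $3/4$ on both payoffs. For the nonzero driver, as many samples
are needed to compute $Y_0$ with relative error below $100\%$. The bound does not depend on the
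widths, the depths, the differentiable activation function, the batch size or the loss weights.
\item[(ii)] \emph{One network} (Theorem~\ref{thm:upper}). Keep the loss, but let $Z$ and $\Gamma$
be the gradient and the Hessian of one shallow sine network. Then a layerwise stochastic gradient
descent (SGD) procedure reaches total squared error $\varepsilon$ with probability $1-\varepsilon$,
at a cost polynomial in $d/\varepsilon$. This accounts for discretization, approximation, sampling
and optimization.
\end{itemize}

Periodic ridge functions are a standard hard example for learning from function values.
Shamir~\cite{Sh} proved that methods based on approximate population gradients fail on them. Song,
Zadik and Bruna~\cite{SZB} proved cryptographic hardness under small label noise. Barzilai and
Shamir~\cite{BS} recently treated plain SGD without added noise, under further assumptions. The use
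of the symmetries of an optimizer to turn one target into a hard family is due to Ng~\cite{Ng}; see
also~\cite{Sh}. The work closest to (i) is that of Abbe and Boix-Adser\`a~\cite{AB}, who use such
symmetries, including sign changes, for noisy population gradient descent and, under a
cryptographic hypothesis, for SGD.

These results concern labels that hide the direction of the ridge. Here every derivative label is
a multiple of that direction, a fact exploited by active subspace methods~\cite{CDW} and by the
differential principal component analysis of~\cite{HS}. Our starting observation is that with
separate networks the signs of the inputs can be changed while the derivative labels and the
Brownian increments stay fixed. The scheme therefore sees the direction in the output space and
cannot transfer it to the input space. AD removes this symmetry. We know of no earlier exponential
separation between the two forms of differential learning. The benefit of derivative labels for
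random features is analyzed in~\cite{FLMS}, and a numerical comparison of a separate
$\Gamma$-output with AD is reported in~\cite{Ku}.

For a separation, the noise has to be allowed to lie far below the sampling fluctuation of a
mini-batch, because the single network learns the direction from that fluctuation. The simulation
of SGD by statistical queries in~\cite{AKMSS} requires a precision coarser than $B^{-1/2}$ and does
not reach this regime. We exchange the samples one at a time, as Cheu and Ullman~\cite{CU} do for
pan-private algorithms, and combine this with the correlation argument of statistical query
theory~\cite{BFJ}. A bound on the variation of clipped gradients lets us work with exact labels.
In (ii), the plan of one large step on the first layer followed by a convex problem for the last
layer is taken from~\cite{Ba,DLS}. In those works the first step follows the mean gradient, whereas
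here the mean is zero.

Section~\ref{sec2} collects the tools and introduces the test problem. Section~\ref{sec3} describes
the two schemes and the training model. The lower bound is proved in Section~\ref{sec4} and the
polynomial upper bound in Section~\ref{sec5}. Section~\ref{sec6} discusses the scope of the results.

\section{Preliminaries}
\label{sec2}
\subsection{Spaces and notation}
Vectors, including gradients and $Z$, are columns. We write
\begin{itemize}
\item $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the $\ell^1$ norm, and
$\|V\|=(\E|V|^2)^{1/2}$;
\item $\one=(1,\dots,1)^\top\in\R^d$ and $\T=\R/2\pi\mathbb Z$;
\item $kx$ for the componentwise product of $k\in\{-1,1\}^d$ and $x\in\R^d$, and $\avg_k$ for the
uniform average over $\{-1,1\}^d$;
\item $h=1/N$, $t_n=nh$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$;
\item $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ for the total variation distance;
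\item $C$ for an absolute constant whose value may change between occurrences.
\end{itemize}
From now on $T=1$, $x_0=0$, $a=0$ and $b=I$, so that $X=W$ and the forward Euler scheme is exact.

\subsection{Some standard results}
The distance $\TV$ is jointly convex. It does not increase when the same Markov kernel, for
instance a convolution, is applied to both arguments. For Gaussian laws in any dimension,
\begin{equation}
\TV\bigl(\mathcal N(m,\sigma^2I),\mathcal N(m',\sigma^2I)\bigr)\le\frac{|m-m'|}{\sigma\sqrt{2\pi}}.
\label{eq:gauss}
\end{equation}
Let $Q$ and $Q_*$ be the laws of two random sequences with the same initial law and with transition
kernels $q^\kappa$ and $q_*^\kappa$, $1\le\kappa\le K$, which may depend on the whole history
$\mathfrak h_{\kappa-1}$. Exchanging the kernels one at a time gives
\begin{equation}
\TV(Q,Q_*)\le\sum_{\kappa=1}^K\E^{Q_*}\Bigl[\TV\bigl(q^\kappa(\mathfrak h_{\kappa-1}),
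q_*^\kappa(\mathfrak h_{\kappa-1})\bigr)\Bigr].
\label{eq:chain}
\end{equation}
We also use Banach's indicatrix theorem~\cite{Ban}: the total variation of a continuous real
function on an interval, or on $\T$, is the integral over $\lambda\in\R$ of the number of points at
which it takes the value $\lambda$.

\begin{lemma}[Projected SGD {\cite[Section 2.2]{NJLS}}]
\label{lem:sgd}
Let $F$ be convex and differentiable on a compact convex set $\mathcal K$ of diameter at most $D$.
Let $\beta^{(1)}\in\mathcal K$, and let $\beta^{(\kappa+1)}$ be the projection onto $\mathcal K$ of
$\beta^{(\kappa)}-\frac{D}{L\sqrt K}G_\kappa$. Suppose that, given the past, $G_\kappa$ has mean
$\nabla F(\beta^{(\kappa)})$ and $|G_\kappa|^2$ has mean at most $L^2$. Then the average $\bar\beta$
of $\beta^{(1)},\dots,\beta^{(K)}$ satisfies $\E F(\bar\beta)-\min_{\mathcal K}F\le DL/\sqrt K$.
\end{lemma}

\subsection{The test BSDE}
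Fix an odd smooth function $\psi$, bounded together with each of its derivatives, such that
$\psi(y)=y$ for $|y|\le3$.

\begin{example}
\label{ex1}
For $d\ge4$ and $r\in[0,1]$, the payoff is one of $g_\pm(x)=\pm\cos(\one\cdot x)$ and the driver is
\[
f(t,x,y,z)=c(t,x)\psi(y),\qquad c(t,x)=\rho(t)\cos(\one\cdot x),\qquad
\rho(t)=r\bigl(1-|d(1-t)-2|\bigr)^+ .
\]
\end{example}

The function $\rho$ takes values in $[0,1]$, is $d$-Lipschitz, vanishes outside $(1-3/d,1-1/d)$ and
has integral $r/d$. Assumptions AX4 and AY4 of~\cite{KT} hold, and each partial derivative of $f$
and $g_\pm$ in $(x,y,z)$ is bounded independently of $d$. For $r=0$ we have the heat equation. The
purpose of $r>0$ is to produce a value $Y_0$ that is not exponentially small.

\begin{lemma}
\label{lem:sol}
The solution of Example~\ref{ex1} for $g_\pm$ is
$(Y_t,Z_t,\Gamma_t)=\pm(u,\nabla u,\nabla^2u)(t,W_t)$, where $u(t,x)=v(t,\one\cdot x)$ and
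$v(t,s)=\sum_{m\ge0}v_m(t)\cos(ms)$. Moreover:
\begin{itemize}
\item[(i)] $v_m\ge0$, $\sum_mv_m\le e^{1/d}$ and $\sum_me^mv_m\le e^2$;
\item[(ii)] the $s$-derivatives of order at most $4$ of $v$ and of $\rho(t)\cos(s)v$ are bounded by
$C$ and are $Cd$-Lipschitz in $t$;
\item[(iii)] $|Y_0|\ge r/(6d)$, and $\|Z_t\|^2\ge d/6$ for $t\ge1-1/d$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal H_\tau$ multiply $\cos(ms)$ by $e^{-dm^2\tau/2}$. We solve
\begin{equation}
v(t)=\mathcal H_{1-t}\cos+\int_t^1\rho(t')\,\mathcal H_{t'-t}\bigl(\cos(\cdot)\,v(t')\bigr)\,dt'
\label{eq:duhamel}
\end{equation}
by its Picard series. Since $2\cos s\cos ms=\cos(m+1)s+\cos(m-1)s$, every term has nonnegative
coefficients. The operators $\mathcal H_\tau$ are contractions for the norms $\sum|v_m|$ and
$\sum e^m|v_m|$, and multiplication by $\cos s$ has norm at most $1$ and $e$, respectively. As
$\int\rho\le1/d$, the series converges and the two sums are at most $e^{1/d}$ and
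$e\cdot e^{e/d}\le e^2$. This proves (i).

It follows that $\partial_tv+\frac d2\partial_s^2v+\rho\cos(s)v=0$, which together with (i) gives
(ii). Since $|u|\le3$, we have $\psi(\pm u)=\pm u$, and It\^o's formula identifies the solution of
the BSDE.

Keeping only the constant coefficient of the first-order Picard term and using Jensen's inequality,
\[
v(0,0)\ge\frac12\int_0^1\rho(t)e^{-d(1-t)/2}\,dt\ge\frac r{2ed}\ge\frac r{6d}.
\]
For $t\ge1-1/d$ we have $v(t,s)=e^{-d(1-t)/2}\cos s$. Therefore
$\|Z_t\|^2=\frac d2e^{-d(1-t)}(1-e^{-2dt})\ge\frac d{2e}(1-e^{-6})\ge\frac d6$.
\end{proof}

By (i), each of $u(t,\cdot)$, $\nabla u(t,\cdot)$ and $\nabla^2u(t,\cdot)$ is uniformly within
$Cde^{-M/2}$ of a network with $M+1$ sine neurons. For $r=0$, one neuron each is exact.
Approximation is thus not an obstacle in this example.

\section{Differential deep learning for BSDEs}
\label{sec3}
\subsection{The backward scheme with three networks and with one}
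Set $y_N=g$ and $z_N=\nabla g$. For $n=N-1,\dots,0$, a parametrized triple of functions
$(y,z,\gamma)(\cdot;\theta)$, $\theta\in\R^P$, with values in $\R\times\R^d\times\R^{d\times d}$ is
trained on samples $(x,w)$ of $(W_{t_n},\Delta W_n)$. In our setting the loss of one sample
in~\cite[(19)]{KT} is
\begin{equation}
\ell=\omega_1\bigl|y_{n+1}(x+w)-y+hf-z\cdot w\bigr|^2
+\omega_2\bigl|z_{n+1}(x+w)-z+hf_D-\gamma w\bigr|^2 .
\label{eq:loss}
\end{equation}
Here $y,z,\gamma$ are evaluated at $x$, and $f$ and
$f_D=\nabla_xf+(\partial_yf)z+\gamma^\top\nabla_zf$ are evaluated at $(t_n,x,y,z)$. The weights
$\omega_1,\omega_2$ are nonnegative; the choice in~\cite{KT} is
\begin{equation}
\omega_1=\frac1{d+1},\qquad\omega_2=\frac d{d+1}.
\label{eq:weights}
\end{equation}
The trained triple is called $(y_n,z_n,\gamma_n)$. We compare two parametrizations.
\begin{itemize}
\item \emph{Three networks.} The functions $y,z,\gamma$ are fully connected networks of arbitrary
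widths and depths, with a differentiable activation function. This is the DLBDP scheme. For
$\omega_2=0$ it reduces to the first DBDP scheme of~\cite{HPW}.
\item \emph{One network.} We take $(y,z,\gamma)=(\phi,\nabla\phi,\nabla^2\phi)$ for a scalar network
$\phi$. Computing $z$ from $y$ in this way follows~\cite{HS} and the second scheme of~\cite{HPW}.
\end{itemize}
We measure the result by the total error of~\cite{KT},
\begin{equation}
\mathcal E=\max_n\|Y_{t_n}-y_n(W_{t_n})\|^2+\max_n\|Z_{t_n}-z_n(W_{t_n})\|^2
+\sum_{n=0}^{N-1}\int_{t_n}^{t_{n+1}}\|\Gamma_t-\gamma_n(W_{t_n})\|^2dt .
\label{eq:error}
\end{equation}
The norms refer to a test path independent of the training. Thus $\mathcal E$ is a function of the
trained parameters, and is itself random.

\subsection{Training with noisy stochastic gradients}
For $\Lambda>0$ let $[V]_\Lambda=\Lambda V/\max(\Lambda,|V|)$. For $k\in\{-1,1\}^d$ let $R_k$ be the
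orthogonal map of $\R^P$ that multiplies the $j$-th column of every first-layer weight matrix by
$k_j$, for each $j$, and fixes all other parameters. The first two assumptions concern only the
time $t_{N-1}$, at which the payoff enters the scheme.

\begin{assump}{AT1}
\label{AT1}
There are $K$ iterations. Iteration $\kappa$ draws $B$ new independent samples $(x^i,w^i)$ and an
independent $\xi_\kappa\sim\mathcal N(0,I_P)$, and computes
\begin{equation}
G_\kappa=\frac1B\Bigl(\sum_{i=1}^B\bigl[\nabla_\theta\ell(\theta_{\kappa-1};x^i,w^i)\bigr]_\Lambda
+\sigma\xi_\kappa\Bigr),\qquad \sigma\ge\Lambda\sqrt{8/d}.
\label{eq:grad}
\end{equation}
The weights $\omega_1,\omega_2$ may follow any deterministic schedule in $\kappa$.
\end{assump}

\begin{assump}{AT2}
\label{AT2}
The law of $\theta_0$ is invariant under every $R_k$. The iterates are
$\theta_\kappa=\Phi_\kappa(\theta_0,G_1,\dots,G_\kappa)$, where the maps $\Phi_\kappa$ are measurable and
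\[
\Phi_\kappa(R_k\theta_0,R_kG_1,\dots,R_kG_\kappa)=R_k\Phi_\kappa(\theta_0,G_1,\dots,G_\kappa)
\quad\text{for all }k.
\]
\end{assump}

\begin{assump}{AT3}
\label{AT3}
The trained parameters for $n=N-1,\dots,0$ are produced from the record $(\theta_0,G_1,\dots,G_K)$ by
an arbitrary randomized procedure, which may use $f$. The payoff enters the whole method only
through the labels $y_N,z_N$ in \eqref{eq:grad}.
\end{assump}

Clipping and noise are the usual way to model limited precision in lower bounds for gradient
methods~\cite{AS,AB}. The form \eqref{eq:grad} is that of~\cite{Abadi}. SGD, momentum, weight decay,
RMSProp and Adam commute with all sign changes of the coordinates of $\theta$, for any learning
rate schedule. They satisfy Assumption~\ref{AT2} when the initial first-layer weights are symmetric
and independent of each other and of the remaining parameters. Assumption~\ref{AT3} expresses the
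one-step structure of the scheme. It allows transfer learning, and even exact minimization, at
all times before $t_{N-1}$.

\section{A lower bound for the scheme with three networks}
\label{sec4}
We show that the trained networks hardly depend on the sign of the payoff. Three lemmas prepare
the proof. The first says that the phases $k\cdot X$, for a Gaussian vector $X$, are close to
pairwise independent on average.

\begin{lemma}
\label{lem:pairs}
Let $X\sim\mathcal N(0,tI_d)$ with $t\ge3/4$. Divide $\T$ into $M$ equal arcs and let $A_k(X)$ be the
arc that contains $k\cdot X$. Put $\Sigma_{kk'}=M\,\Pb(A_k(X)=A_{k'}(X))-1$. Then, for every $k$,
\[
\avg_{k'}|\Sigma_{kk'}|\le15e^{-3d/8}+2^{1-d}M .
\]
\end{lemma}

\begin{proof}
For $k'=\pm k$ we use $|\Sigma_{kk'}|\le M$. Otherwise $k$ and $k'$ differ in $m$ places, with
$1\le m\le d-1$. The law of $(k\cdot X,k'\cdot X)$ on $\T^2$ has the summable Fourier coefficients
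\[
\exp\Bigl(-\frac t2\bigl[(d-m)(j+l)^2+m(j-l)^2\bigr]\Bigr),\qquad(j,l)\in\mathbb Z^2 .
\]
Its density with respect to the uniform law therefore differs from $1$ by at most the sum $S_m$ of
these coefficients over $(j,l)\ne(0,0)$. The set of pairs lying in a common arc has uniform
measure $1/M$, so $|\Sigma_{kk'}|\le S_m$.

The pair $(j+l,j-l)$ runs through all pairs of integers of equal parity. For $n\ge1$, comparison
with geometric series gives
\[
a_n:=\sum_{i\ne0}e^{-2tni^2}\le2.1\,e^{-2tn},\qquad
b_n:=\sum_{i\text{ odd}}e^{-tni^2/2}\le2.2\,e^{-tn/2}.
\]
Hence
\[
S_m=a_m+a_{d-m}+a_ma_{d-m}+b_mb_{d-m}\le2.1\bigl(e^{-2tm}+e^{-2t(d-m)}\bigr)+10e^{-td/2}.
\]
For uniform $k'$, the number $m$ is binomial with parameters $d$ and $1/2$. The mean of $e^{-2tm}$
is $((1+e^{-2t})/2)^d\le e^{-3d/8}$, and likewise for $d-m$. The claim follows.
\end{proof}

The second lemma provides regularity in the label without any bound on the networks.

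\begin{lemma}
\label{lem:var}
For all $V_0,V_1,V_2\in\R^P$, the curve $s\mapsto[V_0+V_1\cos s+V_2\sin s]_\Lambda$, $s\in\T$, has
length at most $36\Lambda$.
\end{lemma}

\begin{proof}
Let $V(s)=V_0+V_1\cos s+V_2\sin s$, which we may assume is not identically zero. Let $o$ be a unit
vector. If $o\cdot[V(s)]_\Lambda=\lambda$, then
\[
o\cdot V(s)-\lambda=0\qquad\text{or}\qquad\Lambda^2(o\cdot V(s))^2-\lambda^2|V(s)|^2=0 .
\]
The left-hand sides are trigonometric polynomials of degrees at most one and two, and they vanish
identically for only finitely many $\lambda$. So almost every level is attained at most six times,
and only levels in $[-\Lambda,\Lambda]$ are attained. By the indicatrix theorem,
$o\cdot[V]_\Lambda$ has variation at most $12\Lambda$. Now sum over an orthonormal basis of the
span of $V_0,V_1,V_2$, which contains the curve.
\end{proof}

The third lemma bounds what one noisy sample gradient reveals about the phase.

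\begin{lemma}
\label{lem:one}
Let $F:\R^d\times\T\to\R^P$ be measurable with $|F|\le\Lambda$, and suppose that each $F(x,\cdot)$
is a continuous curve of length at most $36\Lambda$. Let $X\sim\mathcal N(0,tI_d)$ with $t\ge3/4$,
a uniform $U\in\T$, and $\xi\sim\mathcal N(0,I_P)$ be independent. For $\sigma\ge\Lambda\sqrt{8/d}$,
let $\nu_k$ be the law of $F(X,k\cdot X)+\sigma\xi$ and $\nu_*$ the law of $F(X,U)+\sigma\xi$. Then
\[
\avg_k\TV(\nu_k,\nu_*)\le22e^{-d/8}.
\]
\end{lemma}

\begin{proof}
We may assume $d\ge8$, since otherwise the bound exceeds one. Take $M=\lceil e^{3d/10}\rceil$ in
Lemma~\ref{lem:pairs}. Then $2^{1-d}M\le4e^{-3d/8}$, so that
\begin{equation}
\max_k\avg_{k'}|\Sigma_{kk'}|\le\chi:=19e^{-3d/8}\le1 .
\label{eq:chi}
\end{equation}
Given $X$, let $U_k$ be uniform on $A_k(X)$, and let $\tilde\nu_k$ be the law of
$F(X,U_k)+\sigma\xi$.

{\it Step 1.} We compare $\nu_k$ with $\tilde\nu_k$. For an arc $A$, let $\pi_A(x)$ be the proportion
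of sign vectors $k$ with $A_k(x)=A$. The diameters of the sets $F(x,A)$ add up to at most
$36\Lambda$. Hence
\[
\avg_k\E|F(X,k\cdot X)-F(X,U_k)|\le36\Lambda\,\E\max_A\pi_A(X)
\le36\Lambda\Bigl(\E\sum_A\pi_A(X)^2\Bigr)^{1/2}.
\]
By \eqref{eq:chi}, the last expectation equals $(1+\avg_{k,k'}\Sigma_{kk'})/M\le2/M$. Using
convexity, \eqref{eq:gauss} and $\sqrt d\,e^{-d/40}\le\sqrt{20/e}$, we obtain
\begin{equation}
\avg_k\TV(\nu_k,\tilde\nu_k)\le\frac{36}{\sqrt{8\pi}}\sqrt d\,e^{-3d/20}\le19.5\,e^{-d/8}.
\label{eq:step1}
\end{equation}

{\it Step 2.} We compare $\tilde\nu_k$ with $\nu_*$. Let $\langle\cdot,\cdot\rangle$ be the inner
product in $L^2$ of the law of $(X,U)$. With respect to this law, $(X,U_k)$ has the density $L_k$
that equals $M$ if $s\in A_k(x)$ and zero otherwise. The Gram matrix of the functions $L_k-1$ is
exactly $\Sigma$. Its largest eigenvalue is at most its largest absolute row sum, which is at most
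$2^d\chi$. Therefore, for every $\varphi\in L^2$,
\begin{equation}
\avg_k\langle L_k-1,\varphi\rangle^2\le\chi\langle\varphi,\varphi\rangle .
\label{eq:bessel}
\end{equation}
Let $\mathfrak g=\mathcal N(0,\sigma^2I_P)$. The density of $\tilde\nu_k-\nu_*$ with respect to
$\mathfrak g$ at the point $V$ is $\langle L_k-1,\varphi_V\rangle$, where
\[
\varphi_V(x,s)=\exp\Bigl(\frac{V\cdot F(x,s)}{\sigma^2}-\frac{|F(x,s)|^2}{2\sigma^2}\Bigr).
\]
A Gaussian integration gives
$\int\langle\varphi_V,\varphi_V\rangle\,\mathfrak g(dV)=\E\exp(|F(X,U)|^2/\sigma^2)\le e^{d/8}$.
By the Cauchy--Schwarz inequality and \eqref{eq:bessel},
\[
\avg_k\TV(\tilde\nu_k,\nu_*)=\frac12\int\avg_k|\langle L_k-1,\varphi_V\rangle|\,\mathfrak g(dV)
\le\frac12\bigl(\chi e^{d/8}\bigr)^{1/2}\le2.2\,e^{-d/8}.
\]
Adding \eqref{eq:step1} completes the proof.
\end{proof}

\begin{theorem}[Indistinguishability of the two payoffs]
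\label{thm:lower}
Let $N\ge4$. Let $f$ be any driver that is twice continuously differentiable in $(x,y,z)$ and such
that $f(t_{N-1},x,y,z)$ does not depend on $x$. Train the scheme with three networks under
Assumptions~\ref{AT1}--\ref{AT3}, and let $\Pb^\pm$ be the joint law of all trained parameters for
the payoff $\pm\cos(\one\cdot x)$. Then
\[
\TV(\Pb^+,\Pb^-)\le\delta:=44\,KB\,e^{-d/8}.
\]
\end{theorem}

\begin{proof}
Fix one of the payoffs and write it as $\cos(\one\cdot x+s_0)$ with $s_0\in\{0,\pi\}$. At time
$t_{N-1}$ the labels are $\cos s$ and $-\one\sin s$, where $s=\one\cdot x+\one\cdot w+s_0$. We
treat the phase $s$ as a separate argument of the loss:
\[
\ell(\theta;x,w,s)=\omega_1|\cos s-y+hf-z\cdot w|^2+\omega_2|-\one\sin s-z+hf_D-\gamma w|^2 .
\]
Let $Q_k$ be the law of the record $(\theta_0,G_1,\dots,G_K)$ when every sample is given the phase
$s=k\cdot x+\one\cdot w+s_0$. The actual training corresponds to $k=\one$. Let $Q_*$ be the law of
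the record when every sample is given an independent uniform phase. The law $Q_*$ does not depend
on $s_0$.

{\it Step 1.} We show that $\TV(Q_k,Q_*)$ does not depend on $k$. With three networks,
\begin{equation}
(y,z,\gamma)(kx;R_k\theta)=(y,z,\gamma)(x;\theta).
\label{eq:sym}
\end{equation}
By the assumption on $f$, the loss depends on $x$ only through these outputs. Hence
$\ell(R_k\theta;kx,w,s)=\ell(\theta;x,w,s)$, and therefore
\[
\bigl[\nabla_\theta\ell(R_k\theta;kx,w,s)\bigr]_\Lambda=R_k\bigl[\nabla_\theta\ell(\theta;x,w,s)\bigr]_\Lambda .
\]
In the actual training, replace $\theta_0$ by $R_k\theta_0$, every $\xi_\kappa$ by $R_k\xi_\kappa$,
and every sample $(x,w,s)$ by $(kx,w,s)$. By Assumption~\ref{AT2} and induction, every entry of the
record is multiplied by $R_k$. The laws of $\theta_0$, $\xi_\kappa$ and $(x,w)$ are unchanged, and
$\one\cdot x=k\cdot(kx)$. So $R_k$ maps $Q_\one$ to $Q_k$. The same substitution shows that $R_k$
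preserves $Q_*$. Consequently
\begin{equation}
\TV(Q_\one,Q_*)=\avg_k\TV(Q_k,Q_*).
\label{eq:avg}
\end{equation}

{\it Step 2.} We consider one sample. Fix $\theta$ and the weights. Let $\mu_k$ and $\mu_*$ be the
laws of one clipped gradient under the two rules for the phase, and let
$\mathfrak g=\mathcal N(0,\sigma^2I_P)$. The gradient $\nabla_\theta\ell$ is affine in
$(\cos s,\sin s)$. By Lemma~\ref{lem:var}, for each fixed $w$ the function
\[
F(x,s)=\bigl[\nabla_\theta\ell(\theta;x,w,s+\one\cdot w+s_0)\bigr]_\Lambda
\]
satisfies the hypotheses of Lemma~\ref{lem:one}. Since $W_{t_{N-1}}$ is independent of
$\Delta W_{N-1}$ and $t_{N-1}\ge3/4$, conditioning on $w$ and using convexity gives
\begin{equation}
\avg_k\TV(\mu_k*\mathfrak g,\mu_**\mathfrak g)\le22e^{-d/8}.
\label{eq:onesample}
\end{equation}

{\it Step 3.} We consider one batch. Given the history, $BG_\kappa$ has the law
$\mu_k^{*B}*\mathfrak g$ under $Q_k$ and the law $\mu_*^{*B}*\mathfrak g$ under $Q_*$. Interpolate
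by $\mu_k^{*i}*\mu_*^{*(B-i)}*\mathfrak g$, $0\le i\le B$. Two consecutive laws arise from
$\mu_k*\mathfrak g$ and $\mu_**\mathfrak g$ by convolution with the same measure. Hence
\begin{equation}
\TV(\mu_k^{*B}*\mathfrak g,\mu_*^{*B}*\mathfrak g)\le B\,\TV(\mu_k*\mathfrak g,\mu_**\mathfrak g).
\label{eq:batch}
\end{equation}
The whole noise is available in each of the $B$ comparisons, which is why $\sigma$ need not grow
with $B$.

{\it Step 4.} Apply \eqref{eq:chain} to $Q_k$ and $Q_*$. The expectation there is taken under
$Q_*$, which does not depend on $k$, so we can average over $k$ inside it. By
\eqref{eq:avg}--\eqref{eq:batch}, $\TV(Q_\one,Q_*)\le22KBe^{-d/8}$. This holds for both values of
$s_0$, with the same $Q_*$. The records for the two payoffs are thus at distance at most $\delta$.
By Assumption~\ref{AT3}, $\Pb^+$ and $\Pb^-$ are their images under one Markov kernel.
\end{proof}

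\begin{corollary}[Exponential training cost]
\label{cor:lower}
Consider Example~\ref{ex1} with $N\ge d$, and train the scheme with three networks under
Assumptions~\ref{AT1}--\ref{AT3}. Let $V$ be any of $Y_{t_n},Z_{t_n},\Gamma_{t_n}$, with
$0\le n\le N-1$, and let $\hat V$ be the corresponding network output at $W_{t_n}$. Then
\begin{equation}
\frac12\sum_\pm\E^\pm\|\hat V-V\|^2\ge(1-\delta)\|V\|^2,\qquad
\sum_\pm\Pb^\pm\bigl(\|\hat V-V\|\ge\|V\|\bigr)\ge1-\delta .
\label{eq:cor}
\end{equation}
In particular, if $\mathcal E<d/6$ with probability at least $3/4$ for each of the two payoffs, then
\[
KB\ge e^{d/8}/88 .
\]
For $r>0$ the same conclusion holds with $|y_0(0)-Y_0|<|Y_0|$ in place of $\mathcal E<d/6$; here
$|Y_0|\ge r/(6d)$.
\end{corollary}

\begin{proof}
Since $N\ge d$, the driver vanishes at $t_{N-1}$, and Theorem~\ref{thm:lower} applies. By
Lemma~\ref{lem:sol}, the exact values for the two payoffs are $V^+$ and $-V^+$. For all values of
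the parameters,
\[
\|\hat V-V^+\|^2+\|\hat V+V^+\|^2\ge2\|V^+\|^2,
\]
so at least one of the two terms on the left is at least $\|V^+\|^2$. Both $\Pb^+$ and $\Pb^-$
dominate the measure $\Pb^+\wedge\Pb^-$, whose mass is at least $1-\delta$. Integration against this
measure gives \eqref{eq:cor}. For the last two claims take $V=Z_{t_{N-1}}$ and $V=Y_0$ and use
Lemma~\ref{lem:sol}(iii). The second inequality in \eqref{eq:cor} then forces $\delta\ge1/2$.
\end{proof}

According to \eqref{eq:cor}, a subexponential number of samples leaves the relative mean squared
error at $1-o(1)$ or more, for each of the three processes and at every grid point before maturity.
Suppose that Adam or SGD is used at all time steps, with independent symmetric initial parameters
or with transfer learning from such a start. Since $\psi$ is odd, negating the output layers turns
a run for $g_+$ into a run for $g_-$. The two errors then have the same law, and the bounds hold for
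the single payoff $\cos(\one\cdot x)$.

The proof uses the architecture only through \eqref{eq:sym}. It therefore also covers a rescaling
of the inputs, and networks that share their hidden layers but have separate outputs for $y$, $z$
and $\gamma$.

A theorem for all procedures satisfying Assumptions~\ref{AT2} and~\ref{AT3} needs some limit on
precision. To see this, take $f=0$, $\omega_1,\omega_2>0$, $B=1$, and shallow $\tanh$ networks with
output weights equal to one and all other parameters zero. Without clipping and noise, the gradient
reveals $\cos s$, $x\cos s$, $w\sin s$ and $\omega_1w\cos s-\omega_2\one\sin s$. Almost surely these
determine $x$, $w$ and $g(x+w)$, and hence the sign of the payoff.

\section{Convergence analysis for the scheme with one network}
\label{sec5}
With one network, \eqref{eq:sym} fails, because changing the signs of the inputs also changes the
signs of the components of $\nabla\phi$. We now show that polynomial cost becomes possible. We use
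the network
\[
\phi(x)=\sum_{j=1}^J\Bigl[\beta_j\sin(p_j\cdot x+b_j)+\beta_j'\sin(p_j'\cdot x+b_j')\Bigr],
\]
and write $\beta\in\R^{2J}$ for the vector of all output weights. Given $\alpha\in(0,1)$ and
integers $N\ge4d$ and $M,J,K,B\ge1$, set
\[
\Lambda=B^{1/4},\qquad\sigma=\Lambda\sqrt{8/d},\qquad\bar p=3M\sqrt d/\alpha^2,\qquad
H=C_0\sqrt J\,\bar p^{\,4}d^{3/2},
\]
where $C_0$ is a sufficiently large absolute constant. All gradients, at all time steps, are
computed by \eqref{eq:grad}. The procedure is as follows.
\begin{itemize}
\item Initialize $p_j=p_j'=0$, $b_j=\pi/4$, $b_j'=-\pi/4$ and $\beta_j=\beta_j'=j/J$.
\item At $t_{N-1}$, make one SGD step on the weights $p_j,p_j'$, with learning rate
$M\sqrt B/\alpha$ and $(\omega_1,\omega_2)=(0,1)$. Keep the resulting first layer for all time steps.
\item For $n=N-1,\dots,0$, start from $\beta=0$ and make $K$ steps of SGD on $\beta$, with the
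weights \eqref{eq:weights}, learning rate $2/(H\sqrt K)$ and projection onto $\{|\beta|_1\le2\}$.
The average of the iterates, as in Lemma~\ref{lem:sgd}, defines $\phi_n$.
\end{itemize}
The initialization is fixed by every $R_k$. The first update is linear in the gradient, and the
later ones involve only $\beta$. Hence Assumptions~\ref{AT1}--\ref{AT3} hold, with $K+1$ iterations
at $t_{N-1}$. In particular, the direction $\one$ is not built into the procedure.

\begin{theorem}[Polynomial training cost]
\label{thm:upper}
There is an absolute constant $q$ with the following property. For all $d\ge4$ and
$\varepsilon\in(0,1/2)$ one can choose $1/\alpha,N,M,J,K,B\le(d/\varepsilon)^q$ such that, in
Example~\ref{ex1} with any $r\in[0,1]$ and either payoff, the procedure above satisfies
\[
\Pb(\mathcal E\le\varepsilon)\ge1-\varepsilon .
\]
\end{theorem}

\begin{proof}
We treat $g_+$; for $g_-$ replace $u$ by $-u$. Write $u_n=u(t_n,\cdot)$, $c_n=c(t_n,\cdot)$ and
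$\phi_N=g_+$.

{\it Step 1.} We compute the first layer. The driver vanishes at $t_{N-1}$. At the initial point,
$\nabla\phi=0$ and $\nabla^2\phi=0$. The derivative of $\nabla\phi$ with respect to $p_j$ or $p_j'$
is $\frac j{J\sqrt2}I$, and that of $\nabla^2\phi$ is zero. The gradient of one sample with respect
to $p_j$, and also with respect to $p_j'$, is therefore
\[
-\sqrt2\,\frac jJ\,\nabla g_+(x+w)=\sqrt2\,\frac jJ\,\sin\bigl(\one\cdot(x+w)\bigr)\one ,
\]
and all other components vanish. The whole gradient has norm at most $2\sqrt{Jd}$, so it is not
clipped if $B\ge16J^2d^2$, which we assume. After the step,
\begin{equation}
p_j=\frac jJ\lambda\one+\iota_j,\qquad p_j'=\frac jJ\lambda\one+\iota_j',\qquad
\lambda=-\frac{\sqrt2M}\alpha\zeta,\qquad
\zeta=\frac1{\sqrt B}\sum_{i=1}^B\sin\bigl(\one\cdot(x^i+w^i)\bigr).
\label{eq:first}
\end{equation}
The noise terms satisfy $\E\sum_j(|\iota_j|^2+|\iota_j'|^2)=16JM^2\alpha^{-2}B^{-1/2}$.

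Let $\mathcal A$ be the event that $\alpha\le|\zeta|\le1/\alpha$ and
$|\iota_j|,|\iota_j'|\le1/J$ for all $j$. The summands in $\zeta$ are independent, centered and
bounded by one, and have variance $(1-e^{-2d})/2$. The Berry--Esseen theorem and Markov's inequality give
\begin{equation}
\Pb(\mathcal A^c)\le C\alpha+CJ^3M^2\alpha^{-2}B^{-1/2}.
\label{eq:event}
\end{equation}
In Steps 2--5 we condition on a first layer in $\mathcal A$. Then $M\le|\lambda|\le2M/\alpha^2$ and
$|p_j|,|p_j'|\le\bar p$. For every $m\in\{0,\dots,M\}$ there is an index $j(m)$ for which
$p_{j(m)}$ and $p'_{j(m)}$ are both within $\bar p/J$ of $\operatorname{sgn}(\lambda)m\one$.

{\it Step 2.} We write the loss as a squared distance. For a smooth function $\varphi$ define the
$\R^{1+d}$-valued random variables
\begin{align*}
\Iop_n\varphi&=\bigl(\sqrt{\omega_1}\,\varphi(W_{t_n}),\ \sqrt{\omega_2}\,\nabla\varphi(W_{t_n})\bigr),\\
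\mathsf D_n\varphi&=\bigl(\sqrt{\omega_1}\,\nabla\varphi(W_{t_n})\cdot\Delta W_n,\
\sqrt{\omega_2}\,\nabla^2\varphi(W_{t_n})\Delta W_n\bigr),\\
\Top_n\varphi&=\Iop_n\bigl((1-hc_n)\varphi\bigr)+\mathsf D_n\varphi .
\end{align*}
If $|\beta|_1\le2$, then $|\phi|\le2$, so that $f=c_n\phi$ and $f_D=\nabla(c_n\phi)$. The expected
loss at $t_n$ is thus $\|\Iop_{n+1}\phi_{n+1}-\Top_n\phi\|^2$, a convex quadratic function of $\beta$.

The two summands of $\Top_n\varphi$ are orthogonal. We have $|c_n|\le\rho(t_n)$,
$|\nabla c_n|\le\sqrt d\,\rho(t_n)$ and $\sqrt{d\omega_2}=d\sqrt{\omega_1}$. Hence
$\|\Iop_n(c_n\varphi)\|\le(1+d)\rho(t_n)\|\Iop_n\varphi\|$. With $\tau_n=2dh\rho(t_n)$ this yields
\begin{equation}
\|\Top_n\varphi\|^2\ge(1-\tau_n)^2\|\Iop_n\varphi\|^2+h\omega_2\|\nabla^2\varphi(W_{t_n})\|^2 .
\label{eq:coercive}
\end{equation}
Here $\tau_n\le1/2$, because $N\ge4d$. At most $2/(dh)+1$ of the $\tau_n$ are nonzero, so
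$\sum_n\tau_n\le5$.

{\it Step 3.} We bound the approximation and consistency errors. Let
$\mathcal C_n=\{\Top_n\phi:|\beta|_1\le2\}$, a compact convex set, and put
\[
\tilde\phi_n(x)=\sum_{m=0}^M\frac{v_m(t_n)}{\sqrt2}
\Bigl[\sin\bigl(p_{j(m)}\cdot x+\tfrac\pi4\bigr)-\sin\bigl(p'_{j(m)}\cdot x-\tfrac\pi4\bigr)\Bigr].
\]
By Lemma~\ref{lem:sol}(i), its output weights have $\ell^1$ norm at most $\sqrt2e^{1/4}<2$. If
$p_{j(m)}$ and $p'_{j(m)}$ are replaced by $\operatorname{sgn}(\lambda)m\one$, the bracket becomes
$\sqrt2\cos(m\one\cdot x)$. This replacement changes its derivatives of order $0$, $1$ and $2$ by at
most $C(1+|x|)\bar p^{\,3}/J$. The terms of $u_n$ with $m>M$ contribute at most $Cde^{-M/2}$ to these
derivatives. Therefore
\begin{equation}
\operatorname{dist}(\Top_nu_n,\mathcal C_n)\le\|\Top_n(u_n-\tilde\phi_n)\|\le
\eta_{\rm app}:=C\bigl(\sqrt d\,\bar p^{\,3}/J+de^{-M/2}\bigr).
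\label{eq:approx}
\end{equation}

Let $\Pi_n$ be the orthogonal projection onto the square integrable random vectors of the form
$F_0(W_{t_n})+F_1(W_{t_n})\Delta W_n$, where $F_0$ is vector valued and $F_1$ is matrix valued. Its
range contains $\mathcal C_n$. Put $\bar u_n(x)=\E u_{n+1}(x+\Delta W_n)$. Gaussian integration by
parts gives $\Pi_n\Iop_{n+1}u_{n+1}=\Iop_n\bar u_n+\mathsf D_n\bar u_n$. Apply \eqref{eq:duhamel} on
$[t_n,t_{n+1}]$ and use Lemma~\ref{lem:sol}(ii). For $i\le2$ this gives, uniformly in $x$,
\[
|\nabla^i(\bar u_n-u_n)|\le Cd^{i/2}h,\qquad
\bigl|\nabla^i\bigl(\bar u_n-(1-hc_n)u_n\bigr)\bigr|\le Cd^{1+i/2}h^2 .
\]
Since $dh\le1$, it follows that
\begin{equation}
\|\Pi_n\Iop_{n+1}u_{n+1}-\Top_nu_n\|\le C\bigl(d^{3/2}h^2+dh^{3/2}\bigr)\le Cdh^{3/2}.
\label{eq:consistency}
\end{equation}

{\it Step 4.} We bound the optimization error. For $|\beta|_1\le2$, the two residuals in
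\eqref{eq:loss} are bounded by $C\bar p^{\,2}(1+|w|)$. Their derivatives with respect to the
parameters of any one neuron have operator norm at most $C\bar p^{\,2}(1+|x|)(1+|w|)$. Hence
\[
|\nabla_\theta\ell|\le C\sqrt J\,\bar p^{\,4}(1+|x|)(1+|w|)^2,\qquad\text{and so}\qquad
\E|\nabla_\theta\ell|^8\le H^8
\]
for $C_0$ large enough.

Consider the run in which the $NK$ iterations on $\beta$ use the same samples and noise but no
clipping. It agrees with the actual run unless one of its $NKB$ sample gradients exceeds
$\Lambda=B^{1/4}$ in norm. This has probability at most
\begin{equation}
NKB\cdot H^8/B^2=NKH^8/B .
\label{eq:clip}
\end{equation}
From now on we analyze the run without clipping. Its stochastic gradients in $\beta$ are unbiased,
with second moment at most $H^2+2J\sigma^2/B^2\le4H^2$. The feasible set has diameter $4$. Let
$\mathfrak e_n$ be the excess of the expected loss of $\phi_n$ over its minimum on that set.
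Lemma~\ref{lem:sgd}, applied conditionally on $\phi_{n+1}$, gives $\E\mathfrak e_n\le8H/\sqrt K$. By
the inequalities of Jensen and Markov, with probability at least $1-\varepsilon/4$,
\begin{equation}
\sum_{n=0}^{N-1}\sqrt{\mathfrak e_n}\le\frac{4N\sqrt{8H}}{\varepsilon K^{1/4}}.
\label{eq:opt}
\end{equation}

{\it Step 5.} We propagate the errors backward in time. Let $\mathsf P_n$ be the nearest point map
onto $\mathcal C_n$, and let $V=\Iop_{n+1}\phi_{n+1}$. By convexity of $\mathcal C_n$, the map
$\mathsf P_n$ is $1$-Lipschitz and $\|\Top_n\phi_n-\mathsf P_nV\|^2\le\mathfrak e_n$. Also
$\mathsf P_nV=\mathsf P_n\Pi_nV$. Put $E_n=\|\Iop_n(\phi_n-u_n)\|$, so that $E_N=0$. By
\eqref{eq:approx} and \eqref{eq:consistency},
\[
\|\Top_n(\phi_n-u_n)\|\le\sqrt{\mathfrak e_n}+\|\Pi_nV-\Top_nu_n\|+\eta_{\rm app}\le E_{n+1}+\eta_n,
\]
where $\eta_n=\sqrt{\mathfrak e_n}+\eta_{\rm app}+Cdh^{3/2}$. Together with \eqref{eq:coercive}, this gives
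\begin{equation}
(1-\tau_n)^2E_n^2+h\omega_2\|\nabla^2(\phi_n-u_n)(W_{t_n})\|^2\le(E_{n+1}+\eta_n)^2 .
\label{eq:recursion}
\end{equation}
Let $S=\sum_n\eta_n$. Since $\prod_n(1-\tau_n)^{-1}\le e^{10}$, we obtain $\max_nE_n\le CS$. Summing
\eqref{eq:recursion} over $n$, the terms $E_{n+1}^2-E_n^2$ telescope, and
\[
\omega_2\sum_nh\|\nabla^2(\phi_n-u_n)(W_{t_n})\|^2
\le\sum_n\bigl(2\tau_nE_n^2+2E_{n+1}\eta_n+\eta_n^2\bigr)\le CS^2 .
\]
Moreover $\Gamma_t=\partial_s^2v(t,\one\cdot W_t)\one\one^\top$, so Lemma~\ref{lem:sol}(ii) gives
$\|\Gamma_t-\Gamma_{t_n}\|^2\le Cd^3h$ for $t\in[t_n,t_{n+1}]$. As $\omega_1^{-1}\le2d$ and
$\omega_2^{-1}\le2$, we conclude that $\mathcal E\le C(dS^2+d^3h)$. When \eqref{eq:opt} holds, this becomes
\begin{equation}
\mathcal E\le C\Bigl(\frac{d^3}N+d^3N^2e^{-M}+\frac{d^2N^2\bar p^{\,6}}{J^2}
+\frac{dN^2H}{\varepsilon^2\sqrt K}\Bigr).
\label{eq:final}
\end{equation}

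{\it Step 6.} We choose the parameters. Take $\alpha$ to be a small absolute multiple of
$\varepsilon$, so that the first term in \eqref{eq:event} is at most $\varepsilon/4$. Next choose
$N\ge4d$, $M$, $J$ and $K$, in this order, so that each of the four terms in \eqref{eq:final}
contributes at most $\varepsilon/4$. This is possible because $\bar p$ depends only on
$(d,\alpha,M)$ and $H$ only on $(d,\alpha,M,J)$. Finally choose $B\ge16J^2d^2$ so that the second
term in \eqref{eq:event} and the probability \eqref{eq:clip} are both at most $\varepsilon/4$. Each
parameter can be taken polynomial in $d/\varepsilon$ and the preceding ones, and the four
exceptional probabilities add up to at most $\varepsilon$.
\end{proof}

The four terms in \eqref{eq:final} come from the time discretization, the truncation of the cosine
series, the finite width and the optimization. The procedure uses $(NK+1)B$ samples and
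polynomially many operations per sample. For $r=1$, taking $\varepsilon$ to be a small multiple of
$d^{-2}$ gives a small relative error for $Y_0$. By Corollary~\ref{cor:lower}, for fixed
$\varepsilon$ and large $d$, three networks fail with the very same sample budget, clipping level
and noise, whichever optimizer satisfying Assumptions~\ref{AT2} and~\ref{AT3} is used.

Formula \eqref{eq:first} shows the source of the difference. With one network, the derivative
labels are added directly to the input weights. The factor $\zeta$ has mean zero, so an exact
population gradient would not move these weights at all. The sampling fluctuation of the batch,
however, points exactly along $\one$.

\section{Conclusions}
\label{sec6}
For noisy, sign-symmetric gradient training, the error estimate of~\cite{KT} cannot be completed by
a bound on the training cost that is polynomial in the dimension. This is so even for the heat
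equation with a solution that one neuron represents exactly, and for every choice of the loss
weights. On the same examples, the obstruction disappears when $Z$ and $\Gamma$ are computed by
differentiating one network. The two forms of differential learning can thus differ
exponentially in cost.

The results have the following limits. The lower bound needs the noise in Assumption~\ref{AT1},
and we have not proved that Adam fails in exact arithmetic without it. The bound is asymptotic and
gives no information for the dimensions $d\le50$ tested in~\cite{KT}. It concerns an oscillating
payoff with Lipschitz constant $\sqrt d$, and makes no claim about the option payoffs used there.
The upper bound is proved for Example~\ref{ex1} and for the layerwise procedure of
Section~\ref{sec5}, and its exponent has not been optimized.

\end{document}
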